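# GRADIENT METHODS FOR THE MINIMISATION OF NON-CONVEX INTEGRAL FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Consider the minimisation of

$$f(x)=\int_\Omega F(t,x(t),Dx(t))\,dt,\qquad \Omega=(0,1)^d, \tag{1}$$

over functions $x:\Omega\to\mathbb R^m$ with the same boundary values as a given $g\in W_2^1$. These form the manifold $X=g+H$, where $H\subset W_2^1$ consists of the functions vanishing on the boundary and carries the scalar product $(u,v)=\int Du\cdot Dv$. We write $h(x)\in H$ for the gradient of $f$, $f^*$ for its infimum, and $|\cdot|_2$ for the $L^2$ norm.

Throughout, $F\geqslant0$ is measurable in $t$, $f(g)<\infty$, and two conditions hold.

**(A)** $F$ is twice continuously differentiable in $(x,p)$, with Hessian of norm at most $M$.

**(B)** $|F-F_0|\leqslant B$ for some $F_0$, measurable in $t$, such that $F_0-c|p|^2/2$ is convex in $(x,p)$, $c>0$.

The number $B$ is arbitrary. Thus $F$ may have many wells, the Legendre condition may fail, and $f^*$ need not be attained.

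Divide $\Omega$ into simplices by the hyperplanes $Nt_i\in\mathbb Z$ and $N(t_i-t_j)\in\mathbb Z$, $N\geqslant2$. Let $H_N\subset H$ be the subspace of continuous piecewise linear functions and $\nu$ its dimension. Put $X_N=g+H_N$, let $f_N^*$ be the minimum of $f$ on $X_N$, and let $h_N$ be the projection of $h$ on $H_N$. We study the gradient method with noise

$$x^{n+1}=x^n-\alpha h_N(x^n)+\sqrt{2\alpha\sigma}\,\xi^n,\qquad \sigma=T/\nu, \tag{2}$$

where $x^0\in X_N$ and the $\xi^n$ are independent standard Gaussian vectors in $H_N$. The noise has mean square $2\alpha T$ on every mesh. A step requires one discrete Poisson solve; integrals are assumed to be computed exactly.

Polyak [1] proved geometric convergence without noise when the gradient is Lipschitz and

$$\|h(x)\|^2\geqslant2r[f(x)-f^*],\qquad r>0. \tag{C}$$

He verified (C) for one-dimensional problems (1) under convexity assumptions. For multi-well integrands, descent methods can stop at mesh-dependent local minima [2]. One remedy is to minimise the relaxed functional [3], which must then be known. Methods with noise converge globally [4], but the general bounds on the number of steps are exponential in $\nu$ [5]. Dimension-free bounds are available for problems regularised in a reproducing kernel space [6], a setting different from non-convexity in the highest derivative.

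We remove the dependence on $\nu$. For scalar problems with $F=W(t,p)+G(t,x)$ and $G$ convex in $x$, method (2) comes within $\varepsilon$ of the global minimum $f_N^*$, in expectation, in a number of steps independent of the mesh. This holds from any starting point, even if $W$ changes arbitrarily from cell to cell (Theorem 2). The number of steps can be exponential in $1/\varepsilon$, however $\alpha$ and $T$ are chosen in the stable range (Theorem 3).

For systems we assume that $F$ is Lipschitz in $t$, that $g\in W_2^2$, and that the mesh is fine. The iterates then approximately satisfy, on average, both the Euler equation and the Weierstrass–Morrey condition (Theorem 4). They come within $\varepsilon$ of $f^*$ if the *relaxed* functional is convex, or has a Lipschitz gradient satisfying (C) (Theorem 5). The method itself never uses the relaxed functional.

Several ideas are borrowed. That small entropy production forces local equilibrium goes back to [7], [8]; blockwise logarithmic Sobolev inequalities appear in [9], and the principle is applied to slowly mixing algorithms in [10]. The analysis of one step of (2) follows [11], [12]. Zig-zag and cut-off constructions are classical in relaxation theory [13]. Our main task is to show that local equilibrium supplies a substitute for (C), uniformly in the mesh.

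Below, $C$ denotes constants depending only on $d,m,M,c,B,f(g)$. Put $b(x)=1+\|x-g\|$. The number $R=2M+c+1$ is a Lipschitz constant for $h$. Since $F\geqslant0$, we have $|F_x|^2+|F_p|^2\leqslant2MF$ and $\|h\|^2\leqslant2Rf$. Hence

$$f(x)\leqslant Cb(x)^2,\qquad |f(x+v)-f(x)|\leqslant C(b(x)+\|v\|)\|v\|. \tag{3}$$

We also have

$$b(x)^2\leqslant C(1+f(x)),\qquad b(x)^2\leqslant C(1+\|h(x)\|^2), \tag{4}$$

and $h$ may be replaced by $h_N$ when $x\in X_N$. To see this, put $u=x-g$. The functional with integrand $F_0$ is $c$-strongly convex and within $B$ of $f$. Comparing its values at $g$, $g+u/2$ and $x$ gives $f(x)\geqslant c\|u\|^2/4-C$. Its convexity also gives, for $0<\theta\leqslant1$,

$$\theta[f(x)-f(g)]-4B\leqslant f(x+\theta u)-f(x)\leqslant\theta(h(x),u)+R\theta^2\|u\|^2/2 .$$

With $\theta=c/4R$ we obtain $(h(x),u)\geqslant c\|u\|^2/8-C$, and (4) follows.

We begin with a general convergence theorem. Fix an integer $K\geqslant1$. For $a\in\{0,\dots,K-1\}^d$, the hyperplanes $Nt_i\in a_i+K\mathbb Z$ cut $\Omega$ into boxes at most $K$ cells wide. Let $H^a$ consist of the functions in $H_N$ vanishing on these hyperplanes, and put

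$$e_a(x)=f(x)-\min_{v\in H^a}f(x+v),\qquad e(x)=\max_a e_a(x).$$

Thus $e$ measures the gain available from independent changes inside the boxes.

**Theorem 1.** There are $T_0$ and $C_0$, depending on the same data as $C$, with the following property. Let $0<\eta\leqslant1$, $A\geqslant1$, and choose

$$0<T\leqslant T_0,\quad AK^dT\log\frac1T\leqslant\eta,\quad \Lambda=Ae^{C_0K^d/T},\quad \alpha=\frac\eta\Lambda. \tag{5}$$

Suppose that for some $f^\circ\in[0,f(g)]$

$$f(x)-f^\circ\leqslant\eta+A\big(\|h_N(x)\|^2+e(x)\big),\qquad x\in X_N. \tag{C′}$$

Then for every $x^0\in X_N$ and $n\geqslant1$

$$\mathbf Ef(x^n)-f^\circ\leqslant C\eta+2q^{n-1}\Big[f(x^0)+C\log\frac1\alpha\Big],\qquad q=e^{-\alpha/4\Lambda}.$$

*Proof.* With $T_0$ small and $C_0$ large, (5) implies $T\leqslant\eta$ and $\alpha\leqslant\min\{\eta^2,1/4R\}$.

Normalise Lebesgue measure on $X_N$ so that $\exp(-\nu\|x-g\|^2/2)$ has integral one. For a random point with smooth positive density $\rho$, put

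$$\mathcal F=\mathbf Ef+\sigma\mathbf E\log\rho,\quad s=h_N+\sigma\nabla\log\rho,\quad I=\mathbf E\|s\|^2,\quad I_0=\mathbf E\|\nabla\log\rho\|^2 .$$

We only need Gaussian convolutions of laws with finite second moments, for which these quantities are finite. Integration by parts gives

$$\mathbf E\|h_N\|^2+\sigma^2I_0=I+2\sigma\mathbf E\operatorname{div}h_N\leqslant I+2RT. \tag{6}$$

Non-negativity of relative entropy, and Stam's inequality [14], give in our normalisation

$$-\tfrac\nu2\mathbf E\|x-g\|^2\leqslant\mathbf E\log\rho\leqslant\tfrac\nu2\log(I_0/\nu^2).$$

By (6), the right side multiplied by $\sigma$ is at most $\frac T2\log\frac{I+2RT}{T^2}$. Together with (4) this yields

$$(1-CT)\mathbf Ef-CT\leqslant\mathcal F\leqslant\mathbf Ef+CT\log(1/T)+I. \tag{7}$$

We next estimate $\mathbf Ee_a$, using the theorems of Bakry–Émery and Holley–Stroock [14]. If $\pi\propto e^{-V}$, where $V$ differs from a $\lambda$-strongly convex function by a function of oscillation at most $\omega$, then

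$$\mathrm{KL}(\mu|\pi)\leqslant\frac{e^\omega}{2\lambda}\,\mathbf E_\mu\|\nabla\log(\mu/\pi)\|^2 .$$

The same inequality holds for products of such measures.

Condition on the component of $x-g$ orthogonal to $H^a$. Let $\mu$ be the conditional law of the remaining component $v\in H^a$, and let $\pi\propto e^{-f/\sigma}$ on the same fibre. Functions supported in different boxes are orthogonal, and $f$ is a sum over the boxes, so $\pi$ is a product. By (B), each factor has $\lambda=c/\sigma$ and

$$\omega\leqslant2B(K/N)^d/\sigma\leqslant2BmK^d/T.$$

Since $\sigma\nabla\log(\mu/\pi)$ is the projection of $s$ on $H^a$,

$$\sigma\,\mathrm{KL}(\mu|\pi)\leqslant(2c)^{-1}e^{2BmK^d/T}\,\mathbf E_\mu\|s\|^2 .$$

Put $Z(\sigma)=\int e^{-e_a/\sigma}dv$, with the ordinary Lebesgue measure on the fibre. The entropy inequality $\mathbf E_\mu\Psi\leqslant\mathrm{KL}(\mu|\pi)+\log\mathbf E_\pi e^\Psi$, applied to $\Psi=e_a/2\sigma$, gives

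$$\mathbf E_\mu e_a\leqslant2\sigma\,\mathrm{KL}(\mu|\pi)+2\sigma\log[Z(2\sigma)/Z(\sigma)].$$

On the fibre, for suitable $v_0,v_1$,

$$\max\{0,\ c\|v-v_0\|^2/2-2B\}\leqslant e_a\leqslant R\|v-v_1\|^2/2.$$

Let $l=\dim H^a\leqslant\nu$. As $1/2\sigma\geqslant\nu$, we get $Z(2\sigma)\leqslant e^{2B\nu}(2\pi/c\nu)^{l/2}$ and $Z(\sigma)\geqslant(2\pi\sigma/R)^{l/2}$. Hence $\sigma\log[Z(2\sigma)/Z(\sigma)]\leqslant CT\log(1/T)$. Average over the conditioning, sum over the $K^d$ values of $a$, and use (5) and (6). If $C_0$ is large enough, the result is

$$A\,\mathbf E\big(\|h_N\|^2+e\big)\leqslant C\eta+(\Lambda-1)I. \tag{8}$$

Now interpolate the iterates. For $\tau=n\alpha+\tau'$, $0<\tau'\leqslant\alpha$, put

$$x(\tau)=x^n-\tau'h_N(x^n)+\sqrt{2\sigma}\,\mathcal B^n(\tau'),$$

where the $\mathcal B^n$ are independent Brownian motions in $H_N$ with $\mathcal B^n(\alpha)=\sqrt\alpha\,\xi^n$. Let $\mathcal F$ and $I$ refer to $x(\tau)$, and put $E=\mathbf E\|x(\tau)-x^n\|^2$. The Fokker–Planck equation gives, as in [11], [12],

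$$\frac{d\mathcal F}{d\tau}=-I+\mathbf E\big(s(x(\tau)),\,h_N(x(\tau))-h_N(x^n)\big)\leqslant-\frac I2+\frac{R^2E}2 .$$

By (6),

$$E\leqslant\alpha^2\mathbf E\|h_N(x^n)\|^2+2\alpha T\leqslant2\alpha^2(I+2RT+R^2E)+2\alpha T.$$

Since $\alpha R\leqslant1/4$, it follows that

$$E\leqslant3\alpha^2I+4\alpha T,\qquad d\mathcal F/d\tau\leqslant-I/4+2\alpha R^2T. \tag{9}$$

There is no upward jump of $\mathcal F$ at $\tau=n\alpha$, $n\geqslant1$. Indeed, $x\mapsto x-\tau'h_N(x)$ is a diffeomorphism with Jacobian at least $(1-\tau'R)^\nu$, and convolution does not increase $\mathbf E\log\rho$. The point $x^1$ is Gaussian, and direct calculation gives

$$\mathcal F(\alpha)\leqslant f(x^0)+R\alpha T-\tfrac T2\log(2e\alpha T)\leqslant f(x^0)+C\log(1/\alpha). \tag{10}$$

So far (C′) has not been used. Combined with (7) and (8), it gives $\mathcal F-f^\circ\leqslant C\eta+\Lambda I$. By (9) and $\alpha=\eta/\Lambda$,

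$$d\mathcal F/d\tau\leqslant-(\mathcal F-f^\circ-C\eta)/4\Lambda.$$

Integrate from $\alpha$ to $n\alpha$, and apply (10) and the left inequality in (7). ∎

It remains to establish (C′) with $K$ and $A$ independent of $N$. We shall use the Scott–Zhang projection $J_N:H\to H_N$ [15]. The value of $J_Nv$ at a node depends only on $v$ on the adjacent simplices, and

$$\|J_Nv\|\leqslant C\|v\|,\qquad |v-J_Nv|_2\leqslant C\|v\|/N,\qquad \|v-J_Nv\|\leqslant C|D^2v|_2/N .$$

**Lemma 1.** Let $0<\eta\leqslant1/4$, $K\geqslant2\eta^{-2}$, $x\in X_N$ and $v\in H_N$. If $b\geqslant b(x)+\|v\|$ and $|v|_2\leqslant\eta^3Kb/N$, then

$$f(x+v)\geqslant f(x)-e(x)-C\eta b^2.$$

*Proof.* Take any $w\in H$ and $r>0$. Choose a cut-off $\chi$ which vanishes within distance $\eta^2r$ of the hyperplanes $t_i\in r\mathbb Z$, equals one beyond distance $2\eta^2r$, and satisfies $0\leqslant\chi\leqslant1$, $|D\chi|\leqslant C/\eta^2r$. Averaging over translations, we find a translate for which $\int_{\chi\ne1}|Dw|^2\leqslant4d\eta^2\|w\|^2$. Then $w'=\chi w$ vanishes near the translated hyperplanes, and

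$$\|w-w'\|\leqslant C\big(\eta\|w\|+|w|_2/\eta^2r\big). \tag{11}$$

Apply this to $w=v$ with $r=K/N$. As $\eta^2K\geqslant2$, the function $J_Nv'$ vanishes on the nearest mesh hyperplanes, so it belongs to some $H^a$. Also $\|v-J_Nv'\|\leqslant C\|v-v'\|\leqslant C\eta b$. By (3),

$$f(x)-e(x)\leqslant f(x+J_Nv')\leqslant f(x+v)+C\eta b^2. \qquad ∎$$

**Theorem 2.** Let $m=1$ and $F=W(t,p)+G(t,x)$, with $G$ convex in $x$. For each $0<\varepsilon<1$ there are $T,\alpha>0$, $q<1$ and $C_\varepsilon$, depending only on $\varepsilon,d,M,c,B,f(g)$, such that

$$\mathbf Ef(x^n)-f_N^*\leqslant\varepsilon+C_\varepsilon q^n(1+f(x^0)) \tag{12}$$

for all $N$, all $x^0\in X_N$ and all $n\geqslant1$.

Suppose in addition that $W$ is within $B$ of a sum $\sum_iV_i(t,p_i)$, with $V_i$ convex in $p_i$; for example, of $|p|^2$. Then the parameters can be chosen so that the right side of (12) is at most $2\varepsilon$ for

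$$n\geqslant\exp(C\varepsilon^{-\gamma})\log(2+f(x^0)),\qquad\gamma=\gamma(d).$$

*Proof.* Fix $0<\eta\leqslant1/4$. Put $\theta=\eta^{2/3}$ and $K=\lceil2^{1/\eta}\eta^{-3}\rceil$; under the additional assumption put $K=\lceil\eta^{-4}\rceil$ instead. We shall prove that

$$f(x)-f_N^*\leqslant C\eta^{1/3}+C\eta^{-2/3}\big(\|h_N(x)\|^2+e(x)\big),\qquad x\in X_N. \tag{13}$$

If $N\leqslant K$, then $H^0=H_N$ and $e(x)=f(x)-f_N^*$. So let $N>K$. Let $y$ minimise $f$ on $X_N$, and put $w=y-x$, $b=b(x)$. By (4), $\|w\|\leqslant Cb$.

We interleave $x$ and $y$ along the level sets of $w$. Take a period $1\leqslant P\leqslant\eta^3K$, to be chosen below. Let $S(0)=0$, and let $S'$ be the $P$-periodic function equal to $1$ on an interval of length $\theta P$ and to $0$ on the rest of the period, translated uniformly at random. Then

$$|S(r)-S(r')-\theta(r-r')|\leqslant P. \tag{14}$$

Define $z\in X_N$ by requiring that $z-x$ take the values $S(Nw)/N$ at the nodes. Expectations in this proof refer to the random translation.

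In each simplex, $D_iw$ is the difference quotient along an edge parallel to the $i$th axis, and these $d$ edges form a path. Therefore

$$D_iz=D_ix+\theta_iD_iw,\qquad 0\leqslant\theta_i\leqslant1,\qquad\mathbf E\theta_i=\theta,$$

where $\theta_i$ is the mean of $S'$ over an interval of length $|D_iw|$. The union of these intervals is connected. Let $\theta_0\in\{0,1\}$ be the value of $S'$ at a fixed point of the union. Except with probability at most $2d|Dw|/P$, the union contains no jump of $S'$, and then all $\theta_i$ equal $\theta_0$. Note also that

$$\mathbf E\|z-x\|^2\leqslant\theta\|w\|^2,$$

and that $v=z-x-\theta w\in H_N$ satisfies $\|v\|\leqslant\|w\|$ and $|v|\leqslant P/N$.

Consider, at each point $t$, the quantity

$$\delta_P=\mathbf EW(t,Dz)-(1-\theta)W(t,Dx)-\theta W(t,Dy).$$

Put $\psi=1+F(t,x,Dx)^{1/2}+|Dw|$. Then $|W_p|\leqslant C\psi$ within distance $|Dw|$ of $Dx$.

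If $|Dw|\leqslant P$, compare $Dz$ with $Dx+\theta_0Dw$, which equals $Dy$ with probability $\theta$ and $Dx$ otherwise. This gives $\delta_P\leqslant C\psi|Dw|^2/P$.

If $|Dw|>P$, compare $Dz$ with $Dx+\theta Dw$. Their distance is at most $CP$ by (14), and $W(t,\cdot)$ is within $B$ of a convex function. This gives $\delta_P\leqslant C\psi P$.

In both cases

$$\delta_P\leqslant C\psi|Dw|\min\{|Dw|/P,\ P/|Dw|\}.$$

The sum of the last factor over $P=1,2,4,\dots$ is at most $4$, and $\int\psi|Dw|\leqslant Cb^2$. Hence for some $P=2^j$, $0\leqslant j\leqslant1/\eta$,

$$\int\delta_P\,dt\leqslant C\eta b^2. \tag{15}$$

Under the additional assumption, (15) holds with $P=1/\eta$. For the terms $V_i$ contribute at most zero to $\delta_P$, by convexity and $\mathbf E\theta_i=\theta$. The bounded remainder contributes at most $4Bd|Dw|/P$, by comparison with $Dx+\theta_0Dw$.

Since $G$ is convex and $|z-x-\theta w|\leqslant P/N\leqslant\eta$, (15) implies

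$$\mathbf Ef(z)\leqslant(1-\theta)f(x)+\theta f(y)+C\eta b^2.$$

Next, $x+v=z-\theta w$ and $|(h(z),w)|\leqslant(\|h_N(x)\|+R\|z-x\|)\|w\|$. Therefore

$$\mathbf Ef(x+v)\leqslant\mathbf Ef(z)+\theta\|h_N(x)\|\,\|w\|+C\theta^{3/2}\|w\|^2.$$

On the other hand, Lemma 1 applies to every realisation of $v$ and gives $f(x+v)\geqslant f(x)-e(x)-C\eta b^2$. Combining the three inequalities and dividing by $\theta$,

$$f(x)-f_N^*\leqslant e(x)/\theta+Cb\|h_N(x)\|+C(\eta/\theta+\theta^{1/2})b^2.$$

Now (13) follows from (4).

Take $\eta$ to be a small multiple of $\varepsilon^3$ and apply Theorem 1. Under the additional assumption, $K$ and $A$ are bounded by powers of $1/\varepsilon$, and so is $1/T$ for a suitable choice in (5). Then $\Lambda$, $1/\alpha$ and $1/(1-q)$ are at most $\exp(C\varepsilon^{-\gamma})$. ∎

*Note.* No continuity in $t$ was used, and the constants are uniform over the whole class of integrands. The medium may vary on the scale of the mesh, so that a coarser mesh need not approximate the problem.

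**Corollary.** Under the conditions of Theorem 2, use the meshes $N=2^j$ in turn. At stage $j$ take $\varepsilon=2^{-j}$, start from the preceding result, and continue until the expectation of the right side of (12) is at most $2\varepsilon$. Then the final points of the stages form a minimising sequence for $f$ with probability one.

Indeed, the non-negative errors $f-f_N^*$ have summable expectations, and $f_N^*\to f^*$.

We now show that the noise is necessary, and that the number of steps cannot be polynomial in $1/\varepsilon$.

**Theorem 3.** There are an integrand $F=W(p)$ with $d=m=1$, satisfying all the assumptions of Theorem 2, and a number $c_1>0$, with the following property. For $g=x^0=0$, all even $N$, all $0<\alpha\leqslant1/2R$, all $T\geqslant0$ and all $n\geqslant1$,

$$\mathbf Ef(x^n)-f_N^*\geqslant c_1/\log(n+1).$$

*Proof.* Choose a smooth $W$ such that $W=1+p^2/2$ on $[-1,1]$, $W(\pm3)=0$, $W\geqslant\kappa(|p|-3)^2$ with $\kappa>0$, and $W-p^2/2$ is constant for large $|p|$. Then $f_N^*=0$. The function $\omega(p)=W'(p)-p$ is bounded and vanishes on $[-1,1]$.

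Let $p\in\mathbb R^N$ be the vector of slopes of $x$, and $\Pi$ the orthogonal projection on the vectors with zero sum. The method becomes

$$p^{j+1}=(1-\alpha)p^j-\alpha\Pi\omega(p^j)+\sqrt{2\alpha TN/(N-1)}\;\Pi\zeta^j,$$

with standard Gaussian $\zeta^j$. Put $V=T\min\{1,\alpha n\}$.

Suppose first that $V\leqslant c_2/\log(n+1)$, with $c_2$ small. Let $\tilde p^j$ solve the same recursion without $\omega$. For $j\leqslant n$ its coordinates are centred Gaussians of variance at most $2V$. Call $i$ bad if $|\tilde p_i^j|>1/2$ for some $j\leqslant n$. The fraction $\beta$ of bad indices has expectation at most $2ne^{-1/(16V)}$, or zero if $V=0$. Hence, with probability at least $1/2$, both $\beta\leqslant1/2$ and $\beta\sup|\omega|\leqslant1/2$.

On this event $|p_i^j-\tilde p_i^j|\leqslant1/2$ for all the other indices and all $j\leqslant n$. For if this holds at step $j$, then $\omega(p_i^j)=0$ at these indices, and the mean of $\omega(p^j)$ has modulus at most $1/2$; so it holds at step $j+1$. Thus $f(x^n)\geqslant1/2$ on the event, and $\mathbf Ef(x^n)\geqslant1/4$.

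Suppose next that $V>c_2/\log(n+1)$. Let $\mathcal N_j=(2\pi e)^{-1}e^{2\mathcal H_j/(N-1)}$, where $\mathcal H_j$ is the differential entropy of $p^j$ in the hyperplane. This entropy power is superadditive for independent sums, and is at most the second moment divided by $N-1$ [16]. The gradient step is a diffeomorphism with Jacobian at least $(1-\alpha R)^{N-1}$. Therefore

$$\mathcal N_{j+1}\geqslant(1-\alpha R)^2\mathcal N_j+2\alpha T,$$

which gives $\mathcal N_n\geqslant V/8R$.

The sign pattern of $p^n$ has entropy at most $N\log2$, and $|p^n-3\Pi\operatorname{sign}p^n|^2\leqslant Nf(x^n)/\kappa$. Hence

$$\mathcal N_n\leqslant4^{N/(N-1)}\frac N{N-1}\frac{\mathbf Ef(x^n)}\kappa\leqslant\frac{32}\kappa\,\mathbf Ef(x^n).$$

The two bounds on $\mathcal N_n$ prove the theorem. ∎

We turn to arbitrary $m$, and to integrands which need not separate or be convex in $x$. Here we require

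$$g\in W_2^2,\qquad|F(t,x,p)-F(t',x,p)|\leqslant M'|t-t'|(1+|x|^2+|p|^2), \tag{D}$$

and constants may depend on $F$ and $g$. Define

$$\bar F(t,x,p)=\inf_{\varphi\in H}\int_\Omega F(t,x,p+D\varphi(t'))\,dt'.$$

Let $\bar f$ be the functional with integrand $\bar F$, called the relaxed functional. The function $\bar F$ is quasiconvex [13]: for every box $Q$ and every $\varphi\in W_2^1(Q)$ vanishing on its boundary,

$$\int_Q\bar F(t,x,p+D\varphi(t'))\,dt'\geqslant|Q|\bar F(t,x,p).$$

Put

$$\Delta(x)=\|h(x)\|^2+f(x)-\bar f(x)\geqslant0.$$

Then $\Delta(x)=0$ means that $x$ solves the Euler equation and that $F=\bar F$ along $x$. The latter is the Weierstrass condition in Morrey's form. Observe that $\Delta$ contains the full gradient, and not only its projection on $H_N$.

Let $F_k$ be defined like $\bar F$, with $H_k$ in place of $H$. By (B), in both infima it suffices to take $\|\varphi\|^2\leqslant4B/c$, and

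$$F-2B\leqslant\bar F\leqslant F_k\leqslant F.$$

Consequently $F$, $F_k$ and $\bar F$ all satisfy (D) with a common constant, and have local Lipschitz constant $C(1+|x|+|p|)$ in $(x,p)$. We shall repeatedly use the resulting rule. If the arguments $(x,p)$ have $L^2$ norm $O(b)$, $b\geqslant1$, then changing them by $O(\eta b)$ in $L^2$, and $t$ by $O(\eta)$ uniformly, changes each of the three integrals by $O(\eta b^2)$.

**Lemma 2.** Assume (D). For each $0<\eta\leqslant1/4$ there are $L$ and $N_0$ such that, for all $N\geqslant N_0$ and all $y\in X$, some $y_N\in X_N$ satisfies

$$f(y_N)\leqslant\bar f(y)+C\eta b^2,\qquad|y_N-y|_2\leqslant Lb/N,\qquad b(y_N)\leqslant Cb,$$

where $b=b(y)$. In particular, $\inf\bar f=f^*$.

*Proof.* Along powers of two, $F_k$ decreases to $\bar F$. Dini's theorem on compact sets, and the bound $F_k-\bar F\leqslant2B$ outside them, give a $k$ such that

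$$F_k\leqslant\bar F+\eta(1+|x|^2+|p|^2). \tag{16}$$

Put $\ell=\lceil\eta^{-2}\rceil$ and $\lambda_j=\eta^{1+4j}N/k$ for $0\leqslant j\leqslant\ell$. Choose $N_0$ so that $\lambda_\ell\geqslant1/\eta$.

Expand $y-g$ in the sine series on $\Omega$; the frequency of a term is the square root of its eigenvalue for the Dirichlet Laplacian. By orthogonality, for some $j<\ell$ the part with frequencies in $(\lambda_{j+1},\lambda_j]$ has norm at most $\eta b$. Let $\bar y-g$ be the part with lower frequencies and $w$ the part with higher ones. Then

$$\|y-\bar y-w\|\leqslant\eta b,\quad|w|_2\leqslant b/\lambda_j,\quad|y-\bar y|_2\leqslant b/\lambda_{j+1},\quad|D^2\bar y|_2\leqslant C\lambda_{j+1}b.$$

Apply (11) with $r=\eta/\lambda_{j+1}$. We obtain a partition of $\Omega$ into boxes $Q$ with sides at most $r$, and a function $w'$ vanishing on their boundaries, with $\|w-w'\|\leqslant C\eta b$. Let $t_Q$ be the centre of $Q$, and $x_Q,p_Q$ the means of $\bar y,D\bar y$ over $Q$. By Poincaré's inequality, replacing $(y,Dy)$ by $(x_Q,p_Q+Dw')$, or $(\bar y,D\bar y)$ by $(x_Q,p_Q)$, is a change of $O(\eta b)$ in $L^2$. Quasiconvexity now gives

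$$\bar f(y)\geqslant\sum_Q|Q|\bar F(t_Q,x_Q,p_Q)-C\eta b^2\geqslant\bar f(\bar y)-C\eta b^2. \tag{17}$$

Next fill $\Omega$ with mesh cubes of side $k/N$, leaving a set of measure at most $dk/N\leqslant C\eta$. Define $t_Q,x_Q,p_Q$ for these cubes in the same way. On each of them place a minimiser in the definition of $F_k(t_Q,x_Q,p_Q)$, rescaled so as to preserve its gradient. This defines $\varphi\in H_N$ with $\|\varphi\|\leqslant C$ and $|\varphi|_2\leqslant Ck/N$. Put

$$y_N=g+J_N(\bar y-g)+\varphi.$$

We have $\|y_N-\varphi-\bar y\|\leqslant C\lambda_{j+1}b/N\leqslant C\eta b$. Freeze the arguments on the cubes as before and use (16); on the remaining set use $F\leqslant\bar F+2B$. This gives $f(y_N)\leqslant\bar f(\bar y)+C\eta b^2$, and (17) yields the first assertion. The other two follow from the construction, with $L=Ck\eta^{-1-4\ell}$. Finally, $\bar f\leqslant f$ and $\eta$ is arbitrary, so the infima coincide. ∎

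**Theorem 4.** Assume (D). For each $\varepsilon>0$ there are $T,\alpha>0$, $C_\varepsilon$ and $N_0$ such that, for all $N\geqslant N_0$, $x^0\in X_N$ and $n\geqslant1$,

$$\frac1n\sum_{j=1}^n\mathbf E\Delta(x^j)\leqslant\varepsilon+\frac{C_\varepsilon(1+f(x^0))}n .$$

*Proof.* Fix $0<\eta\leqslant1/4$, take $L,N_0$ from Lemma 2, and put $K=\lceil(2L+1)\eta^{-3}\rceil$. Let $x\in X_N$ and $b=b(x)$. Suppose that $y\in X$ satisfies $\|y-x\|\leqslant b$ and $|y-x|_2\leqslant b/N$. Lemma 1, applied to $v=y_N-x$, gives

$$f(x)\leqslant\bar f(y)+e(x)+C\eta b^2. \tag{18}$$

The choice $y=x$ bounds $f(x)-\bar f(x)$.

Now take $y=x-\kappa(h-J_Nh)$, where $h=h(x)$. Since $\|h\|\leqslant Cb$, this point is admissible in (18) for a small constant $\kappa>0$. Moreover,

$$\bar f(y)\leqslant f(y)\leqslant f(x)-\kappa\|h\|^2+C\kappa\|h_N\|\,\|h\|+C\kappa^2\|h\|^2.$$

For small $\kappa$, (18) therefore implies $\|h\|^2\leqslant C(\|h_N\|^2+e+\eta b^2)$. By (4),

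$$\Delta(x)\leqslant C\eta+C\big(\|h_N(x)\|^2+e(x)\big),\qquad x\in X_N. \tag{19}$$

Choose the parameters by (5), with $A$ the constant in (19). By (8), $\mathbf E\Delta(x(\tau))\leqslant C\eta+\Lambda I(\tau)$. For $j\alpha<\tau\leqslant(j+1)\alpha$, the Lipschitz bounds for $h$, $f$ and $\bar f$ give

$$\Delta(x^j)\leqslant2\Delta(x(\tau))+\eta\,b(x(\tau))^2+C\eta^{-1}\|x(\tau)-x^j\|^2.$$

Using (4), (6), (9) and $\alpha\leqslant\eta^2$, we obtain $\mathbf E\Delta(x^j)\leqslant C\eta+C\Lambda I(\tau)$. Since $\mathcal F\geqslant-C$ by (7), integration of (9) yields

$$\frac1{n\alpha}\int_\alpha^{(n+1)\alpha}I\,d\tau\leqslant\frac{4(\mathcal F(\alpha)+C)}{n\alpha}+8\alpha R^2T.$$

It remains to use (10) and $\Lambda\alpha=\eta$, and to take $\eta$ small. ∎

The next theorem shows that condition (C) need only be checked after relaxation.

**Theorem 5.** Assume (D). Let $\bar f$ be convex, or let it have a Lipschitz gradient and satisfy (C). For each $\varepsilon>0$ there are $T,\alpha>0$, $q<1$, $C_\varepsilon$ and $N_0$ such that, for all $N\geqslant N_0$, $x^0\in X_N$ and $n\geqslant1$,

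$$\mathbf Ef(x^n)-f^*\leqslant\varepsilon+C_\varepsilon q^n(1+f(x^0)).$$

*Proof.* In the second case, let $\bar h$ be the gradient of $\bar f$. The functional $f-\bar f$ is non-negative and has a Lipschitz gradient, so $\|h-\bar h\|^2\leqslant C(f-\bar f)$. Condition (C) for $\bar f$ then gives $f-f^*\leqslant C\Delta$.

In the first case, let $0<\theta\leqslant1$ and take $y$ with $\bar f(y)\leqslant f^*+\theta$. Since $\bar f\geqslant f-2B$, (4) gives $\|x-y\|^2\leqslant C(1+\Delta(x))$. By convexity and $\bar f\leqslant f$,

$$\bar f(x)+\theta[\bar f(x)-\bar f(y)]\leqslant\bar f(x+\theta(x-y))\leqslant f(x)+\theta(h(x),x-y)+\tfrac R2\theta^2\|x-y\|^2.$$

Consequently $f(x)-f^*\leqslant C\theta+C\Delta(x)/\theta$.

The last inequality thus holds in both cases. Together with (19) for $\eta=\theta^2$, it gives (C′) with $f^\circ=f^*$, with error $C\theta$, and with $A$ and $K$ independent of $N$. Theorem 1 applies. ∎

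*Note.* The constants in Theorems 4 and 5 are not explicit. For systems whose relaxed functional has non-minimising stationary points, we do not claim convergence to $f^*$.

We give two examples.

1. Let $m=1$, $g=0$, and

$$F=\frac{(|p|^2-a(t)^2)^2}{1+|p|^2}+\lambda x^2,\qquad0\leqslant a(t)\leqslant1,\quad0\leqslant\lambda\leqslant1,$$

with $a$ measurable. The first term differs from $|p|^2$ by a bounded function, so both parts of Theorem 2 apply, with the same parameters for every $a$.

For $a=\lambda=1$ this is a problem of Bolza–Young type. Its infimum is zero and is not attained, and the Corollary produces a minimising sequence.

For $d=1$, $\lambda=0$ and $a=a_i$ on the $i$th cell, we have $f_N^*=0$ exactly when $\sum\pm a_i=0$ for some choice of signs. Exact minimisation in the class of Theorem 2 therefore includes the partition problem.

2. Let $d=2$, $m=3$, $g\in W_2^2$, and consider the membrane energy

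$$F=\sum_{i=1}^2\big(\sqrt{1+s_i^2}-\sqrt2\big)^2+G(t,x),$$

where $s_i$ are the singular values of $p$. Let $G\geqslant0$ be convex in $x$ and satisfy (A) and (D). The first term vanishes precisely on the linear isometries. It equals $|p|^2$ plus a smooth Lipschitz function with bounded Hessian. Convolving that function with a wide Gaussian changes it by a bounded amount and makes its Hessian small, so (B) holds.

The first term is a convex function of $p^{\mathsf T}p$, and its relaxation is convex [17]: each bracket is replaced by its positive part. By Theorem 5, the method applied to the original non-convex energy comes within $\varepsilon$ of the infimum, in expectation, in a number of steps that stays bounded as the mesh is refined.

Finally, the argument carries over to the continuous method

$$dx=-h_N(x)\,d\tau+\sqrt{2\sigma}\,d\mathcal B.$$

If the initial law has finite second moments and finite $\mathcal F$, then $d\mathcal F/d\tau=-I$ takes the place of (9). Under (C′), with $T$ and $\Lambda$ as in (5), inequalities (7) and (8) give

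$$\mathbf Ef(x(\tau))-f^\circ\leqslant C\eta+2e^{-\tau/\Lambda}\max\{\mathcal F(0),0\}.$$

Hence, under the conditions of Theorem 2 or Theorem 5, the exponent is again independent of the mesh.
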